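# An Exact Convergence Criterion for Adaptive Distributional Double Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimation bias in $Q$-learning can be controlled by mixing the single and the double estimator with adaptive weights. For the distributional algorithm ADDQ, Döring et al. (2025) proved convergence when the weights of the two estimators become asymptotically equal. We replace this hypothesis by an explicit inequality that is necessary and sufficient for a compact set of weights to guarantee convergence in every finite MDP. In particular, weights with different limits are harmless, and an arbitrary mismatch of size $\delta$ is tolerated exactly when $\gamma(1+\delta)<1$. The convergence theorem and this threshold extend to ensembles of any size. As an application, weighted double $Q$-learning converges in every finite MDP, from every initialization, if and only if $\gamma\le 1/2$.

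## 1 Introduction

$Q$-learning (QL) bootstraps from a maximum of noisy estimates and therefore tends to overestimate (Watkins & Dayan, 1992; Thrun & Schwartz, 1993). Double $Q$-learning (DQL) keeps two copies of the table, one to select the next action and one to evaluate it, and can underestimate instead (van Hasselt, 2010). A natural compromise lets the selecting copy contribute a fraction $\beta$ of the evaluation. Weighted DQL (Zhang et al., 2017) computes $\beta$ from the spread of the action values. ADDQ (Döring et al., 2025) computes it from the variances of learned return distributions.

Such algorithms use two weight sequences, $\beta^A_t$ and $\beta^B_t$, one for each copy. The main theorem of Döring et al. states that tabular categorical ADDQ converges if $|\beta^A_t-\beta^B_t|\to0$. This cannot be checked in advance when each copy computes its own weight, as in weighted DQL. It also excludes two different constants.

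The other results that we know do not address unequal adaptive weights. The finite-time analyses of Xiong et al. (2020), Zhao et al. (2021) and Na & Lee (2024) treat unweighted double estimators. The theorems for Maxmin QL (Lan et al., 2020) and REDQ (Chen et al., 2021) concern a target shared by all copies. Peer et al. (2021) and Wang & Vinel (2020) study ensembles in which each copy selects its own action and all weights are zero, the latter with a convergence argument modelled on van Hasselt's. Ren et al. (2021) found non-optimal fixed points of DQL, but these are caused by persistent approximation noise.

This article determines which weights are allowed. For two copies and discount factor $\gamma$ the condition is

$$
\limsup_{t\to\infty}\frac{\gamma(1-\beta^B_t)}{1-\gamma\beta^A_t}\;\cdot\;\limsup_{t\to\infty}\frac{\gamma(1-\beta^A_t)}{1-\gamma\beta^B_t}\;<\;1. \tag{1}
$$

Under the hypothesis of Döring et al. both factors are at most $\gamma$.

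- We prove all conclusions of their theorem under (1), and extend the theorem to any number of copies.
- We prove that (1) is exact. Every compact set of weights that violates it admits a counterexample with two states and two actions.
- We find the exact range of discount factors for which weighted DQL always converges.

## 2 ADDQ and the disagreement problem

### 2.1 Tabular categorical setting

Fix a finite Markov decision process (MDP) with rewards in $[R_{\min},R_{\max}]$ and discount factor $\gamma\in(0,1)$. Let $\mathcal X$ be the set of allowed state-action pairs. We write $T^*$ for the Bellman optimality operator, $Q^*$ for its fixed point, and $V^*(s)=\max_aQ^*(s,a)$.

Categorical algorithms (Bellemare et al., 2017) represent return distributions on fixed atoms $\theta_1<\dots<\theta_m$. The projection $\Pi_C$ is linear and splits a point mass in $[\theta_1,\theta_m]$ between the two neighbouring atoms so that its mean is preserved. We write $b_{r,\gamma}\#\nu$ for the image of $\nu$ under $z\mapsto r+\gamma z$. The Cramér distance $\ell_2$ is the $L^2$-distance between distribution functions, and $\bar\ell_2$ is its maximum over $\mathcal X$.

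### 2.2 The update step

We allow $N\ge2$ copies $\eta^1,\dots,\eta^N$ with means $Q^1,\dots,Q^N$. An irreducible stochastic $N\times N$ matrix $U$ with zero diagonal specifies how much copy $k$ contributes to the evaluation for copy $i$. For $N=2$ there is only one such matrix and the algorithm below is ADDQ. We then also call the copies $A$ and $B$.

**Algorithm 1 (ADDQ with $N$ copies, step $t$).**

1. Choose a pair $x_t\in\mathcal X$ and a step-size $\alpha_t\in[0,1]$.
2. Sample a reward and a next state $(R_t,S'_t)$ from the MDP at $x_t$.
3. For each $i$ choose $a^i_t\in\arg\max_aQ^i_t(S'_t,a)$ and a weight $\beta^i_t\in[0,1]$. Set
$$\nu^i_t=\beta^i_t\,\eta^i_t(S'_t,a^i_t)+(1-\beta^i_t)\sum_kU_{ik}\,\eta^k_t(S'_t,a^i_t),\qquad \hat\eta^i_t=\Pi_C(b_{R_t,\gamma}\#\nu^i_t).$$
4. Draw $I_t$ uniformly from $\{1,\dots,N\}$, independently of everything so far.
5. For $i=I_t$ set $\eta^i_{t+1}(x_t)=(1-\alpha_t)\eta^i_t(x_t)+\alpha_t\hat\eta^i_t$. Keep all other entries.

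The choices in lines 1 and 3 may depend on everything observed before them. An implementation needs to compute line 3 only for the drawn copy. With $\alpha_t(x)=\alpha_t\mathbf 1_{\{x_t=x\}}$, we keep the remaining hypotheses of Döring et al. throughout:

- **(A1)** The interval $[\theta_1,\theta_m]$ contains $[\frac{R_{\min}}{1-\gamma},\frac{R_{\max}}{1-\gamma}]$ and the supports of the given initial distributions.
- **(A2)** Almost surely, $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$ for all $x\in\mathcal X$.

Regard $Q_t(x)$ as a vector in $\mathbb R^N$ and put $L=\mathrm{Id}-U$. The vector $LQ_t(x)$ measures the disagreement of the copies at $x$. By (A1), all measures in the algorithm are supported in $[\theta_1,\theta_m]$, so the projection preserves their means (Lyle et al., 2019). Hence

$$
Q^i_{t+1}(x)=Q^i_t(x)+\alpha_t(x)\mathbf 1_{\{I_t=i\}}\big(R_t+\gamma Y^i_t-Q^i_t(x)\big), \tag{2}
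$$

where $Y_t^i$, the mean of $\nu^i_t$, is given by

$$
Y^i_t=\max_aQ^i_t(S'_t,a)-(1-\beta^i_t)\,g^i_t,\qquad g^i_t=\big(LQ_t(S'_t,a^i_t)\big)_i. \tag{3}
$$

Conversely, every run of (2) is the mean process of Algorithm 1 on a wide enough grid. Our results on $Q$-values therefore also hold for the non-distributional algorithm (2).

### 2.3 A two-room example

Unequal weights can keep the copies apart forever. Take two copies and two rooms, both numbered $1,2$. Action $k$ leads to room $k$. Staying pays $\bar r>0$ and switching pays $0$, so it is optimal to stay. When the next room is $j$, copy $j$ uses the weight $u$ and the other copy uses $v=u-\delta$, where $\delta>0$. Define

$$
w=\frac{\gamma\bar r}{1-\gamma\delta},\qquad p=\frac{\gamma(\bar r-(1-u)w)}{1-\gamma},\qquad \hat Q^i(j,k)=p-w\mathbf 1_{\{k\ne i\}}+\bar r\,\mathbf 1_{\{k=j\}}. \tag{4}
$$

Suppose $\gamma(1+\delta)>1$. Then $w>\bar r$, so copy $i$ strictly prefers action $i$ in both rooms. At the next room $k$, formula (3) gives

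$$\gamma Y^k=\gamma\big(p+\bar r-(1-u)w\big)=p,\qquad \gamma Y^i=p-\gamma(\bar r+\delta w)=p-w\quad(i\ne k).$$

Every target thus equals the entry that it updates, and the $Q$-values never move. For $\gamma=0.9$, $\bar r=1$, $u=0.75$ and $v=0.25$ the rounded values are:

| | room 1, stay | room 1, switch | room 2, stay | room 2, switch |
|---|---|---|---|---|
| $\hat Q^1$ | **6.32** | 3.68 | 4.68 | **5.32** |
| $\hat Q^2$ | 4.68 | **5.32** | **6.32** | 3.68 |
| $Q^*$ | **10** | 9 | **10** | 9 |

Both copies underestimate, and both greedy policies (bold) are suboptimal.

## 3 The exact criterion: tabular setting

### 3.1 From the SARSA trick to a one-sided estimate

Formula (3) writes each copy as QL with a bias, in the manner of Singh et al. (2000). As in van Hasselt (2010), it then suffices to show that the disagreement vanishes. The usual argument contracts $\|Q^A-Q^B\|_\infty$. For unequal weights it gives the factor $\gamma(1+|\beta^A-\beta^B|)$, which can exceed one even for constant weights.

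We instead bound the disagreement from above only, with a separate scale for each copy. For $\beta\in[0,1]^N$ define the nonnegative matrix

$$G(\beta)=\operatorname{diag}(\beta)+U\operatorname{diag}(\mathbf 1-\beta).$$

Inequalities between vectors are meant coordinatewise.

**Lemma 3.1.** *At every step, $LY_t\le G(\beta_t)\,g_t$.*

*Proof.* Since $a^k_t$ is greedy for copy $k$,

$$
\begin{aligned}
Y^i_t&=\beta^i_tg^i_t+\sum_kU_{ik}Q^k_t(S'_t,a^i_t)\\
&\le\beta^i_tg^i_t+\sum_kU_{ik}Q^k_t(S'_t,a^k_t)
=\beta^i_tg^i_t+\sum_kU_{ik}\big(Y^k_t+(1-\beta^k_t)g^k_t\big).\qquad\blacksquare
\end{aligned}
$$

For a nonempty compact set $K\subseteq[0,1]^N$ of weight vectors, the lemma suggests the growth factor

$$\rho(K)=\inf_{w\in(0,\infty)^N}\ \max_{\beta\in K}\ \max_i\ \frac{(G(\beta)w)_i}{w_i}.$$

It does not depend on the MDP or on $\gamma$. We write $\operatorname{spr}$ for the spectral radius, and call $\prod_i[v_i,u_i]$ a *box* if $0\le v_i<u_i\le1$ for all $i$.

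**Proposition 3.2.**

*(a) $1\le\rho(K)\le1+\max_{\beta\in K}\max_{i,k}|\beta^i-\beta^k|\le2$.*

*(b) If $K$ lies on a line through $\mathbf 1=(1,\dots,1)$, then $\rho(K)=1$. For $N=2$ the converse also holds.*

*(c) For a box, $\rho(K)=\operatorname{spr}\big(\operatorname{diag}(u)+U\operatorname{diag}(\mathbf 1-v)\big)$.*

*(d) For $N=2$, the inequality $\gamma\rho(K)<1$ is equivalent to*

$$
\max_{\beta\in K}\frac{\gamma(1-\beta^B)}{1-\gamma\beta^A}\;\cdot\;\max_{\beta\in K}\frac{\gamma(1-\beta^A)}{1-\gamma\beta^B}<1. \tag{5}
$$

The proof is in Appendix A.

### 3.2 The convergence theorem and its converse

Let $K_\infty$ be the random set of accumulation points of $(\beta_t)$. For two copies, $\gamma\rho(K_\infty)<1$ is condition (1), by Proposition 3.2(d).

**Theorem 3.3 (convergence).** *Assume (A1) and (A2). Almost every run of Algorithm 1 has the following properties.*

*(i) Whatever the weights, $\limsup_tQ^i_t(x)\le Q^*(x)$ for all $i$ and $x$.*

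*(ii) If $\gamma\rho(K_\infty)<1$, then $Q^i_t\to Q^*$ for all $i$.*

*(iii) If $\gamma\rho(K_\infty)<1$ and the optimal policy $\pi^*$ is unique, then every $\eta^i_t$ converges in $\bar\ell_2$ to the fixed point $\eta^*_C$ of the projected distributional Bellman operator of $\pi^*$. The greedy policy of $\eta^*_C$ is $\pi^*$.*

The proof is in Appendix B. The theorem of Döring et al. is the case where $N=2$ and $K_\infty$ lies on the diagonal.

**Theorem 3.4 (converse).** *Let $K$ be any nonempty compact set if $N=2$, or a box if $N\ge3$. Suppose $\gamma\rho(K)\ge1$. Then there are a deterministic MDP with $N$ states and $N$ actions, a weight rule $\beta_t=\beta(S'_t)\in K$, and tables $\hat Q^1,\dots,\hat Q^N\le Q^*$, none equal to $Q^*$, with the following property.*

*(i) If $Q_0=\hat Q$ and ties are broken by a suitable fixed ranking of the actions in each state, then $Q_t=\hat Q$ for all $t$.*

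*If $\gamma\rho(K)>1$, then each $\hat Q^i$ has a unique greedy policy, at most one of these policies is optimal, and the following also hold.*

*(ii) There is a neighbourhood of $\hat Q$ from which $Q_t\to\hat Q$ almost surely, for all exploration rules and step-sizes satisfying (A2).*

*(iii) Add suitable independent, centred, finitely supported noise to the rewards. Start from $Q_0=0$, use the step-size $1/l$ at the $l$-th visit of a pair, and follow one trajectory on which every action has conditional probability at least some $\varepsilon>0$. Then $Q_t\to\hat Q$ with positive probability.*

The proof is in Appendix C. Part (iii) shows that the failure can occur with the usual initialization $\delta_0$, the usual step-sizes and $\varepsilon$-greedy exploration.

Call $K$ *safe for $\gamma$* if $Q^i_t\to Q^*$ almost surely for all $i$, in every finite MDP with discount factor $\gamma$ and for every instance of Algorithm 1 that satisfies (A1), (A2) and $K_\infty\subseteq K$ almost surely.

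**Corollary 3.5.**

*(a) For ADDQ with two copies, a compact set $K$ is safe for $\gamma$ if and only if (5) holds. It is safe for every $\gamma<1$ if and only if it lies on a line through $(1,1)$.*

*(b) For all $N$, $U$ and $\delta\in[0,1]$, the set $\{\beta:\max_{i,k}|\beta^i-\beta^k|\le\delta\}$ is safe for $\gamma$ if and only if $\gamma(1+\delta)<1$. In particular, unrestricted weights are safe if and only if $\gamma<1/2$.*

*(c) For all $N$, $U$ and $\gamma$, the $Q$-values converge to $Q^*$ almost surely if each sequence $(\beta^i_t)$ converges almost surely. The limits may be random and different.*

*Proof.* Part (a) combines the two theorems with Proposition 3.2(a), (b) and (d). In (b), sufficiency follows from Proposition 3.2(a). If $\gamma(1+\delta)\ge1$, apply Theorem 3.4 to the subset $[0,\delta]^N$, for which $\rho=\operatorname{spr}(\delta\,\mathrm{Id}+U)=1+\delta$. In (c), $K_\infty$ is a single point, so Proposition 3.2(b) applies. ∎

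A large mismatch is thus not harmful in itself. The constant weights $(0.75,0.25)$ give convergence for every $\gamma$. The failure in Section 2.3 arises because the mismatch changes from state to state.

### 3.3 Application to weighted DQL

The weights of Zhang et al. (2017) can produce such a mismatch on their own. Fix $c>0$ and let $\phi(z)=z/(c+z)$. Weighted DQL is the recursion (2) with two copies and

$$
\beta^A_t=\phi\big(|Q^B_t(S'_t,a^A_t)-Q^B_t(S'_t,\underline a^A_t)|\big),\qquad \underline a^A_t\in\arg\min_aQ^A_t(S'_t,a). \tag{6}
$$

The weight $\beta^B_t$ is defined by exchanging the copies.

**Theorem 3.6.** *For every $c>0$, weighted DQL with step-sizes satisfying (A2) behaves as follows.*

*(i) If $\gamma\le1/2$, it converges almost surely to $Q^*$ in every finite MDP with bounded rewards, from every initialization.*

*(ii) If $\gamma>1/2$, there are a deterministic MDP with three states and an initialization $\hat Q$ from which it never moves. The greedy policies of $\hat Q^A$ and $\hat Q^B$ are unique and suboptimal.*

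*(iii) If $\gamma>6/7$, the example can be chosen so that $Q_t\to\hat Q$ almost surely from a neighbourhood of $\hat Q$.*

The proof, in Appendix D, adds an exit to each of the two rooms.

## 4 Summary, limitations, and future work

Asymptotic equality of the weights is not needed for the convergence of ADDQ. The exact condition on a set $K$ of weight pairs is $\gamma\rho(K)<1$, and the same condition is sufficient for ensembles. Beyond the threshold, the copies can settle on different greedy policies and underestimate permanently.

Several questions remain. (i) For three or more copies we prove the converse only for boxes and for the sets in Corollary 3.5(b). (ii) The criterion concerns all rules with values in $K$, so a particular rule may converge although its range is unsafe. (iii) Attraction to the wrong fixed point is not proved when $\gamma\rho(K)=1$, nor for weighted DQL with $1/2<\gamma\le6/7$. (iv) Like the theorem of Döring et al., our results are tabular and asymptotic, use one step-size for all copies, and need a unique optimal policy for convergence of the distributions.

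## A Computing the growth factor (Proof of Proposition 3.2)

We use two facts from Perron–Frobenius theory (Horn & Johnson, 2013, Chapter 8). If $M\ge0$ and $Mw\le\lambda w$ for some $w>0$, then $\operatorname{spr}(M)\le\lambda$. If $M\ge0$ is irreducible, then $\operatorname{spr}(M)$ is an eigenvalue with a positive eigenvector.

Let $\mu>0$ be the stationary distribution of $U$. Then

$$\mu^\top L=0\qquad\text{and}\qquad\mu^\top G(\beta)=\mu^\top\quad\text{for all }\beta. \tag{7}$$

In particular, $\operatorname{spr}(G(\beta))=1$.

**Part (a).** If $G(\beta)w\le\lambda w$ with $w>0$, multiplication by $\mu^\top$ gives $\lambda\ge1$. The upper bound follows from $(G(\beta)\mathbf 1)_i=1+\sum_kU_{ik}(\beta^i-\beta^k)$.

**Part (b), first claim.** There is $y\in[0,1]^N$ such that every $\beta\in K$ has the form $\mathbf 1-\tau y$ with $\tau\in[0,1]$. Put $w_k=1/y_k$ if $y_k>0$, and $w_k=W>0$ otherwise. Then

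$$(G(\beta)w)_i=w_i-\tau y_iw_i+\tau\sum_kU_{ik}y_kw_k.$$

This is at most $w_i$ if $y_i>0$, and at most $W+1$ otherwise. Hence $\rho(K)\le1+1/W$ for every $W$.

**Part (c).** Let $M$ be the matrix in the statement. It is irreducible because all $v_i<1$. Since $U_{ii}=0$, the maximum of $(G(\beta)w)_i$ over the box is attained at $\beta^i=u_i$ and $\beta^k=v_k$ for $k\ne i$, and equals $(Mw)_i$. The two facts above give $\rho(K)=\operatorname{spr}(M)$.

**Part (d).** For $\beta,\tilde\beta\in K$ put

$$M(\beta,\tilde\beta)=\begin{pmatrix}\beta^A&1-\beta^B\\1-\tilde\beta^A&\tilde\beta^B\end{pmatrix},$$

and let $\rho'$ be the largest spectral radius of these matrices. We first show that $\rho'=\rho(K)$. Taking $w=(1,z)$ gives $\rho(K)=\inf_{z>0}\max\{f(z),\tilde f(z)\}$, with the continuous functions

$$f(z)=\max_{\beta\in K}\big[\beta^A+(1-\beta^B)z\big],\qquad \tilde f(z)=\max_{\beta\in K}\big[\beta^B+(1-\beta^A)/z\big].$$

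From $M(\beta,\tilde\beta)w\le\max\{f(z),\tilde f(z)\}w$ and $M(\beta,\beta)=G(\beta)$ we get $1\le\rho'\le\rho(K)$. This settles the case $\rho(K)=1$.

Suppose $\rho(K)>1$. As $f(z)\le1+z$ and $\tilde f(z)\le1+1/z$, we have $f<\rho(K)\le\tilde f$ for small $z$ and $\tilde f<\rho(K)\le f$ for large $z$. So $f(z_0)=\tilde f(z_0)$ for some $z_0$. For maximizers $\beta,\tilde\beta$ at $z_0$, the vector $w=(1,z_0)$ is an eigenvector of $M(\beta,\tilde\beta)$ with eigenvalue $f(z_0)\ge\rho(K)$. Therefore $\rho'=\rho(K)$, and

$$M(\beta,\tilde\beta)\,w=\rho(K)\,w\quad\text{for some }\beta,\tilde\beta\in K\text{ and }w>0. \tag{8}$$

The eigenvalues of any $M(\beta,\tilde\beta)$ are real, and the smaller one is at most $1$. For $\lambda>1$, the inequality $\operatorname{spr}(M(\beta,\tilde\beta))<\lambda$ is therefore equivalent to

$$(1-\beta^B)(1-\tilde\beta^A)<(\lambda-\beta^A)(\lambda-\tilde\beta^B). \tag{9}$$

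Requiring (9) for $\lambda=1/\gamma$ and all pairs is exactly (5).

**Part (b), converse.** If $\rho(K)=1$, then (9) holds for all pairs and all $\lambda>1$. Letting $\lambda\downarrow1$ gives the weak inequality at $\lambda=1$, and exchanging $\beta$ and $\tilde\beta$ turns it into an equality. Thus any two vectors $\mathbf 1-\beta$ and $\mathbf 1-\tilde\beta$ are linearly dependent. ∎

## B Convergence in the categorical setup (Proof of Theorem 3.3)

**Remark B.1 (notation and known facts).** Let $\mathcal F_t$ be the information available after line 1 of step $t$. We call a sequence $(\xi_t)$ in a finite-dimensional space a *noise sequence* if it is uniformly bounded, $\xi_t$ is $\mathcal F_{t+1}$-measurable, and $\mathbb E[\xi_t\mid\mathcal F_t]=0$.

A square-integrable martingale converges almost surely on the event that its predictable quadratic variation is finite (Williams, 1991, Section 12.13). By (A2), the series $\sum_t\alpha_t(x)\xi_t$ therefore converges almost surely for every noise sequence.

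From Rowland et al. (2018) we use that $\Pi_C$ is non-expansive in $\ell_2$, and that for a deterministic policy $\pi$ the equations

$$\eta(x)=\mathbb E\big[\Pi_C\big(b_{R,\gamma}\#\eta(S',\pi(S'))\big)\big],\qquad x\in\mathcal X, \tag{10}$$

with $(R,S')$ sampled at $x$, have a unique categorical solution. For $\pi=\pi^*$ this solution is $\eta^*_C$. Finally, a change of variables shows that $b_{r,\gamma}\#$ multiplies $\ell_2$-distances by $\sqrt\gamma$.

The next lemma is a pathwise variant of the standard stochastic approximation lemma (Tsitsiklis, 1994; Singh et al., 2000). We include the proof because we apply it to functions that are not norms and that depend on the run.

**Lemma B.2.** *Let $E$ be a finite-dimensional real vector space and let $\varphi:E\to[0,\infty)$ be subadditive and positively homogeneous. For $x$ in a finite set, let $z_t(x)$ be bounded sequences in $E$ with*

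$$z_{t+1}(x)=(1-\lambda_t(x))z_t(x)+\lambda_t(x)\big(f_t(x)+\xi_t(x)\big).$$

*Assume that $\lambda_t(x)\in[0,1]$, that $\sum_t\lambda_t(x)=\infty$, and that $\sum_t\lambda_t(x)\xi_t(x)$ converges. Assume also that, for some $\kappa\in[0,1)$, some $\epsilon_t\to0$ and all large $t$,*

$$\varphi(f_t(x))\le\kappa\max_{x'}\varphi(z_t(x'))+\epsilon_t.$$

*Then $\varphi(z_t(x))\to0$ for all $x$.*

*Proof.* The function $\varphi$ is convex, hence continuous. So $\ell=\limsup_t\max_x\varphi(z_t(x))$ is finite. Fix $x$ and drop it from the notation. The tails $e_t=\sum_{n\ge t}\lambda_n\xi_n$ tend to zero, and $y_t=z_t+e_t$ satisfies

$$y_{t+1}=(1-\lambda_t)y_t+\lambda_t(f_t+e_t).$$

For every $\epsilon>0$ and all large $t$, this gives $\varphi(y_{t+1})\le(1-\lambda_t)\varphi(y_t)+\lambda_t(\kappa\ell+\epsilon)$. Since $\sum_t\lambda_t=\infty$, it follows that $\limsup_t\varphi(y_t)\le\kappa\ell$. Finally $\varphi(z_t)\le\varphi(y_t)+\varphi(-e_t)$. Maximizing over $x$ gives $\ell\le\kappa\ell$, so $\ell=0$. ∎

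*Proof of Theorem 3.3.* All $Q$-values lie in $[\theta_1,\theta_m]$. With $\lambda_t(x)=\alpha_t(x)/N$, recursion (2) becomes

$$Q_{t+1}(x)=(1-\lambda_t(x))Q_t(x)+\lambda_t(x)\big(R_t\mathbf 1+\gamma Y_t+\xi_t\big), \tag{11}$$

where $\xi^i_t=(N\mathbf 1_{\{I_t=i\}}-1)(R_t+\gamma Y^i_t-Q^i_t(x_t))$. This is a noise sequence, because $I_t$ is uniform and independent of everything up to line 3.

Only finitely many noise sequences occur below. We fix a run on which (A2) holds and all their series converge. Almost every run is of this kind.

**Step 1: No asymptotic overestimation.** By the Bellman equation, $\zeta_t=R_t+\gamma V^*(S'_t)-Q^*(x_t)$ is a noise sequence. The errors $\Delta_t(x)=Q_t(x)-Q^*(x)\mathbf 1$ satisfy

$$\Delta_{t+1}(x)=(1-\lambda_t(x))\Delta_t(x)+\lambda_t(x)\big(\gamma(Y_t-V^*(S'_t)\mathbf 1)+\zeta_t\mathbf 1+\xi_t\big). \tag{12}$$

Each $Y^i_t$ is a convex combination of the values $Q^k_t(S'_t,a^i_t)$. Hence $Y^i_t-V^*(S'_t)\le\max_{k,x}\Delta^k_t(x)$. Lemma B.2 with $\varphi(z)=\max_iz_i^+$ and $\kappa=\gamma$ proves (i).

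**Step 2: The disagreement vanishes.** Suppose that $\gamma\rho(K_\infty)<1$ on the fixed run. There are $w>0$ and $\kappa<1$ with $\gamma G(\beta)w<\kappa w$ for all $\beta\in K_\infty$. This inequality defines an open set containing $K_\infty$, so it holds at $\beta_t$ for all large $t$.

Put $D_t(x)=LQ_t(x)$. Since $L\mathbf 1=0$, applying $L$ to (11) removes the reward:

$$D_{t+1}(x)=(1-\lambda_t(x))D_t(x)+\lambda_t(x)\big(\gamma LY_t+L\xi_t\big).$$

Let $\varphi(z)=\max_i(z_i/w_i)^+$ and $M_t=\max_x\varphi(D_t(x))$. By (3), $g_t\le M_tw$. Lemma 3.1 and $G(\beta_t)\ge0$ give, for large $t$,

$$\gamma LY_t\le\gamma G(\beta_t)g_t\le M_t\,\gamma G(\beta_t)w\le\kappa M_tw.$$

Thus $\varphi(\gamma LY_t)\le\kappa M_t$. By Lemma B.2, the positive parts of all coordinates of $D_t(x)$ tend to zero. By (7), $\mu^\top D_t(x)=0$ with $\mu>0$, so the negative parts do too. Hence $D_t\to0$.

**Step 3: Convergence of the means.** Formula (3) gives

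$$|Y^i_t-V^*(S'_t)|\le\|\Delta_t\|_\infty+\|D_t\|_\infty.$$

Apply Lemma B.2 to (12) with the maximum norm, $\kappa=\gamma$ and $\epsilon_t=\gamma\|D_t\|_\infty$. This proves (ii).

**Step 4: Convergence of the distributions.** As in Rowland et al. (2018), we use that control eventually becomes policy evaluation. If $\pi^*$ is unique, Step 3 implies $a^i_t=\pi^*(S'_t)$ for all $i$ and all large $t$.

All iterates lie in the finite-dimensional space spanned by $\delta_{\theta_1},\dots,\delta_{\theta_m}$ and the initial distributions. Let $E_0$ be its subspace of signed measures of total mass zero, on which $\ell_2$ is given by a norm. Put

$$z^i_t(x)=\eta^i_t(x)-\eta^*_C(x),\qquad \hat\eta^*_t=\Pi_C\big(b_{R_t,\gamma}\#\eta^*_C(S'_t,\pi^*(S'_t))\big).$$

Then $z_t(x)\in E_0^N$ satisfies the recursion of Lemma B.2 with drift $f^i_t=\hat\eta^i_t-\hat\eta^*_t$ and noise

$$\hat\eta^*_t-\eta^*_C(x_t)+(N\mathbf 1_{\{I_t=i\}}-1)\big(\hat\eta^i_t-\eta^i_t(x_t)\big).$$

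This is a noise sequence by (10) and the independence of $I_t$. Take $\varphi(z)=\max_i\|z^i\|_{\ell_2}$. For large $t$, the measure $\nu^i_t$ is a convex combination of the measures $\eta^k_t(S'_t,\pi^*(S'_t))$. Remark B.1 then gives

$$\|f^i_t\|_{\ell_2}\le\sqrt\gamma\;\ell_2\big(\nu^i_t,\eta^*_C(S'_t,\pi^*(S'_t))\big)\le\sqrt\gamma\,\max_x\varphi(z_t(x)).$$

Lemma B.2 yields $\bar\ell_2(\eta^i_t,\eta^*_C)\to0$. On a bounded interval the mean is continuous in $\ell_2$. So $\eta^*_C$ has means $Q^*$, and its greedy policy is $\pi^*$. ∎

## C Wrong fixed points beyond the threshold (Proof of Theorem 3.4)

Suppose that the MDP is deterministic and that greedy actions and weights are functions of the next state and the current $Q$-values. Then the target in (2) for the entry $(i,x)$ is a function $H(Q_t)^i(x)$ of the current tables.

**Lemma C.1.** *Suppose that $\|H(Q)-\hat Q\|\le\kappa\|Q-\hat Q\|$ on a closed ball around $\hat Q$, for a weighted maximum norm and some $\kappa<1$. If $Q_0$ lies in this ball and (A2) holds, then $Q_t\to\hat Q$ almost surely.*

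*Proof.* The ball is a product of intervals. An update replaces one entry of $Q_t$ by a convex combination of itself and the same entry of $H(Q_t)$, so $Q_t$ stays in the ball.

The step-sizes $\lambda_t(i,x)=\alpha_t(x)\mathbf 1_{\{I_t=i\}}$ have infinite sum almost surely, because $\sum_t\alpha_t(x)(\mathbf 1_{\{I_t=i\}}-1/N)$ converges by Remark B.1. Apply Lemma B.2, without noise, to the entries of $Q_t-\hat Q$ divided by their weights. ∎

*Proof of Theorem 3.4.* Write $\rho=\rho(K)$.

**Step 1: Choice of parameters.** We find $\beta(1),\dots,\beta(N)\in K$ with $\beta^i(j)<1$ for $i\ne j$, vectors $p\in\mathbb R^N$ and $d,w\in(0,\infty)^N$, and a number $h\in(0,1]$, such that

$$w=Lp+d \tag{13}$$

and, for each $j$, the number

$$r_j=(1-\gamma)p_i+\gamma(1-\beta^i(j))w_i-d_j\mathbf 1_{\{i\ne j\}}-\gamma hd_j\mathbf 1_{\{i=j\}} \tag{14}$$

does not depend on $i$. Moreover, $h<1$ if $\gamma\rho>1$.

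*Two copies.* Since $\rho\ge1/\gamma>1$, equation (8) provides $\beta(1),\beta(2)\in K$ and $w>0$ with

$$\beta^j(j)w_j+(1-\beta^l(j))w_l=\rho w_j\qquad\text{whenever }\{j,l\}=\{1,2\}.$$

As $\rho>1$, this forces $\beta^l(j)<1$. Take $p=0$, $d=w$ and $h=1+1/\gamma-\rho$. Then $h$ has the required properties because $1/\gamma\le\rho\le2$, and (13) holds. For both values of $i$, the right side of (14) equals $\gamma(\rho-\beta^j(j))w_j-w_j$.

*Boxes.* Let $\beta^j(j)=u_j$ and $\beta^i(j)=v_i$ for $i\ne j$. For $\tau\in[0,1]$ consider the irreducible nonnegative matrix

$$G_\tau=G(v)+\tau\operatorname{diag}(u-v)=\mathrm{Id}-L\operatorname{diag}(\mathbf 1-v)+\tau\operatorname{diag}(u-v).$$

We have $\operatorname{spr}(G_0)=1$ and $\operatorname{spr}(G_1)=\rho$. By continuity there is $\tau\in(0,1]$ with $\gamma\operatorname{spr}(G_\tau)=1$, and $\tau<1$ if $\gamma\rho>1$. By (7), $\mu^\top G_\tau\le(1+\tau)\mu^\top$. Hence $1/\gamma\le1+\tau$, which implies $\tau>1-\gamma$.

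Choose $w>0$ with $\gamma G_\tau w=w$, and define $p$, $d$ and $h$ by

$$p_i=-\frac{\gamma(1-v_i)w_i}{1-\gamma},\qquad d_i=\frac{\gamma\tau(u_i-v_i)w_i}{1-\gamma},\qquad 1-\gamma h=\frac{1-\gamma}{\tau}.$$

Then $d>0$ and $h\in(0,1]$, with $h<1$ if $\tau<1$. The equation $\gamma G_\tau w=w$ is (13). The right side of (14) is $-d_j$ for $i\ne j$. For $i=j$ it is

$$-\gamma(u_j-v_j)w_j-\gamma hd_j=-(1-\gamma h)d_j-\gamma hd_j=-d_j.$$

**Step 2: The fixed point.** States and actions are $1,\dots,N$. In state $j$, action $k$ leads to state $k$ with reward

$$r(j,k)=r_k+hd_j\mathbf 1_{\{k=j\}}.$$

The weight vector $\beta(k)$ is used when the next state is $k$. For breaking ties in state $j$, action $j$ is ranked last. Define

$$\hat Q^i(j,k)=p_i-d_k\mathbf 1_{\{k\ne i\}}+hd_j\mathbf 1_{\{k=j\}}.$$

We have $\hat Q^i(j,i)\ge p_i$, whereas $\hat Q^i(j,k)=p_i-d_k(1-h\mathbf 1_{\{k=j\}})$ for $k\ne i$. So action $i$ is greedy for copy $i$ in every state, with margin at least $(1-h)\min_kd_k$. If $h=1$, it can tie only with action $j$, and it wins that tie.

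Since $U_{ii}=0$, equation (13) gives $(L\hat Q(k,i))_i=(Lp)_i+d_i=w_i$. At the next state $k$, formula (3) therefore reads

$$Y^i(k)=p_i+hd_k\mathbf 1_{\{i=k\}}-(1-\beta^i(k))w_i.$$

By (14), $\hat Q^i(j,k)-\gamma Y^i(k)=r(j,k)$ for all $i,j,k$. Thus $H(\hat Q)=\hat Q$, which proves (i).

Each $Y^i(k)$ is a convex combination of entries of $\hat Q$. Looking at the largest and smallest entries shows that they all lie in $[\frac{R_{\min}}{1-\gamma},\frac{R_{\max}}{1-\gamma}]$. So every grid allowed by (A1) carries initial distributions with means $\hat Q$.

**Step 3: Values and policies are wrong.** The fixed point equation can be written as

$$\hat Q^i(j,k)=(T^*\hat Q^i)(j,k)-\gamma(1-\beta^i(k))w_i.$$

Hence $\hat Q^i\le T^*\hat Q^i$, with strict inequality for $k\ne i$. So $\hat Q^i\ne Q^*$, and iterating the monotone contraction $T^*$ gives $\hat Q^i\le Q^*$.

Under the policy that always plays $i$, the value of state $i$ exceeds that of every other state by $hd_i>0$. These $N$ policies thus have different value functions, and at most one of them is optimal.

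**Step 4: Attraction.** From now on let $\gamma\rho>1$, so that $h<1$. Choose $\sigma>0$ with $6\sigma<(1-h)\min_kd_k$. On the ball $\|Q-\hat Q\|_\infty\le3\sigma$ the greedy actions do not change. There, each entry of $H(Q)$ is a reward plus $\gamma$ times a fixed convex combination of entries of $Q$. Hence

$$\|H(Q)-\hat Q\|_\infty\le\gamma\|Q-\hat Q\|_\infty \tag{15}$$

on this ball, and Lemma C.1 proves (ii).

**Step 5: Reaching the fixed point from zero.** We first steer the run into the ball and then use a lock-in argument of a standard type (Borkar, 2008). Let $C=\|\hat Q\|_\infty$ and choose an integer $n$ with $n\sigma\ge\|r\|_\infty+2C+\sigma$. Add to the rewards independent variables $\chi_t$, uniform on the integer multiples of $\sigma$ in $[-n\sigma,n\sigma]$. This leaves $Q^*$ unchanged, and $H$ continues to denote the noise-free target. Condition (A2) holds, because each pair is visited within any two consecutive steps with conditional probability at least $\varepsilon^2$.

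Consider the following prescription for the run.

- The trajectory repeats a closed walk that uses every state-action pair.
- At the $l$-th visit of a pair, the copy $i\equiv l\pmod N$ is drawn.
- The noise takes a value that puts the noisy target within $\sigma$ of $\hat Q^i(x_t)$.

The last requirement can be met whenever $\|Q_t\|_\infty\le C+\sigma$, by the choice of $n$, and it preserves this bound. Every finite initial segment of the prescription has positive probability. Along it, the step-sizes of each entry have infinite sum, so $\limsup_t\|Q_t-\hat Q\|_\infty\le\sigma$.

Consequently, for any $n_0$ there are a time $t_0$ and an event $\mathcal E$ of positive probability, determined by the first $t_0$ steps, on which $\|Q_{t_0}-\hat Q\|_\infty\le2\sigma$ and every pair has been visited at least $n_0$ times.

For $t\ge t_0$ put $Z^i_t(x)=\sum_{s=t_0}^{t-1}\lambda_s(i,x)\chi_s$, with $\lambda_s(i,x)$ as in Lemma C.1. Given $\mathcal E$, these are $N^3$ martingales with second moments at most $(n\sigma)^2\sum_{l>n_0}l^{-2}\le(n\sigma)^2/n_0$. Doob's maximal inequality gives

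$$\mathbb P\Big(\sup_{t\ge t_0}\|Z_t\|_\infty>(1-\gamma)\sigma\;\Big|\;\mathcal E\Big)\le\frac{N^3n^2}{(1-\gamma)^2n_0}.$$

Choose $n_0$ so that this is at most $1/2$, and work on the part of $\mathcal E$ where $\|Z_t\|_\infty\le(1-\gamma)\sigma$ for all $t\ge t_0$. Entrywise, $y_t=Q_t-\hat Q-Z_t$ satisfies

$$y_{t+1}=(1-\lambda_t)y_t+\lambda_t\big(H(Q_t)-\hat Q-Z_t\big).$$

If $\|y_t\|_\infty\le2\sigma$, then $Q_t$ lies in the ball of Step 4, and (15) gives

$$\|H(Q_t)-\hat Q-Z_t\|_\infty\le2\gamma\sigma+(1+\gamma)(1-\gamma)\sigma\le2\sigma.$$

By induction, $\|y_t\|_\infty\le2\sigma$ for all $t\ge t_0$, so (15) applies at all these times. Lemma B.2, with the noise sequences $\mathbf 1_{\{I_t=i\}}\chi_t$, yields $Q_t\to\hat Q$ almost surely on this event. This proves (iii). ∎

## D Weighted DQL (Proof of Theorem 3.6)

**Step 1: Small discount factors.** All iterates are bounded in absolute value by

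$$C=\max\Big\{\|Q_0\|_\infty,\ \frac{\max\{|R_{\min}|,|R_{\max}|\}}{1-\gamma}\Big\}.$$

The weights (6) therefore lie in $[0,\phi(2C)]$. Proposition 3.2(a) gives $\rho(K_\infty)\le1+\phi(2C)<2$, and Theorem 3.3 proves (i).

**Step 2: A wrong fixed point.** Let $\gamma>1/2$. Choose $0<v<u<1$ such that $\delta=u-v$ satisfies $\gamma(1+\delta)>1$. Take the two rooms and the tables (4), with

$$\bar r=\phi^{-1}(u)-\phi^{-1}(v)=\frac{c\,\delta}{(1-u)(1-v)}.$$

Add to each room an action "exit" with reward $e=p-w-\phi^{-1}(v)$. It leads to an absorbing third state with one action and reward $0$. Extend both tables by $e$ at the exits and by $0$ at the absorbing state. These new entries equal their targets.

In both rooms, copy $i$ has the unique maximizing action $i$ and the unique minimizing action "exit". Let $l$ denote the other copy. At the next room $j$, rule (6) gives copy $i$ the weight

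$$\phi\big(\hat Q^l(j,i)-e\big)=\phi\big(\phi^{-1}(v)+\bar r\,\mathbf 1_{\{i=j\}}\big).$$

This is $u$ if $i=j$ and $v$ otherwise, exactly as in Section 2.3. Hence $H(\hat Q)=\hat Q$. Each greedy policy switches rooms from one starting room, which is worse than staying forever. This proves (ii).

**Step 3: Attraction.** Near $\hat Q$ the maximizing and minimizing actions do not change. The map $H$ is smooth there, and at the next room $j$

$$Y^i(j)=Q^l(j,i)+\phi\big(Q^l(j,i)-Q^l(j,\text{exit})\big)\big(Q^i(j,i)-Q^l(j,i)\big).$$

Let $\beta\in\{u,v\}$ be the weight at $\hat Q$, and note that $\phi'=(1-\phi)^2/c$. At $\hat Q$, the partial derivatives of $Y^i(j)$ with respect to $Q^i(j,i)$, $Q^l(j,i)$ and $Q^l(j,\text{exit})$ are

$$\beta,\qquad 1-\beta+\frac{w(1-\beta)^2}{c},\qquad-\frac{w(1-\beta)^2}{c}.$$

For rooms $j,k$, say that the entry $Q^i(j,k)$ has type 1 if $k=i$ and type 2 otherwise. The entries at the exits and at the absorbing state have type 3. Targets of type 1 use the weight $u$, and targets of type 2 use the weight $v$. Each of these targets depends on exactly one entry of each type. The derivatives with respect to the entries of types 1 and 2 form the nonnegative matrix

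$$J=\gamma\begin{pmatrix}u&1-u+w(1-u)^2/c\\ v&1-v+w(1-v)^2/c\end{pmatrix}.$$

Now let $\gamma>6/7$, so that $\delta_0=(1-\gamma)/\gamma<1/6$. Take $v=3/4$ and $u=3/4+\delta$. The matrix $J$ is a continuous function of $\delta\in(0,1/4)$. At $\delta=\delta_0$ we have $w=\bar r$ and $1/\gamma=1+\delta_0$, and substitution gives

$$\frac{\mathrm{Id}-J}{\gamma}=\frac14\begin{pmatrix}1&-(1-16\delta_0^2)\\[2pt]-3&3-\dfrac{16\delta_0^2}{1-4\delta_0}\end{pmatrix}.$$

Since $3(1-4\delta_0)>1$, we can choose $q_2=1$ and $q_1$ with

$$0<1-16\delta_0^2<q_1<1-\frac{16\delta_0^2}{3(1-4\delta_0)}.$$

Then $q=(q_1,q_2)$ satisfies $Jq<q$. By continuity this remains true for some $\delta>\delta_0$ close to $\delta_0$, and Step 2 applies to that $\delta$.

Give entries of type $k$ the weight $q_k$, where $q_3>0$ is small. The weighted sum of the absolute partial derivatives of a target of type $k\in\{1,2\}$ is $(Jq)_k+O(q_3)$, which is less than $q_k$ for small $q_3$. A target of type 3 is a constant plus $\gamma$ times an entry at the absorbing state, so its sum is $\gamma q_3<q_3$.

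The derivative of $H$ at $\hat Q$ thus has operator norm less than one in this weighted maximum norm. The hypothesis of Lemma C.1 holds on a small ball, which proves (iii). ∎
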